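\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ttp}{\mathtt{p}}
\newcommand{\kmin}{K_{\min}}
\newcommand{\kmax}{K_{\max}}
\newcommand{\kw}{K_{\wedge}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\sipi}{\Sigma^0_1\wedge\Pi^0_1}
\newcommand{\point}[1]{\par\medskip\noindent\textbf{\textup{#1.}}\ }
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }

\begin{document}

\title{Collapse and compression thresholds\\
for the $Min/Max$ Kolmogorov complexities\\
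on boolean combinations of r.e.\ sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}\noindent
Ferbus-Zanda and Grigorieff proved that plain Kolmogorov complexity $K$ and its variants $\kmin,\kmax$ cannot all agree up to a constant on an infinite r.e.\ or co-r.e.\ set. We show that, on an infinite difference of r.e.\ sets, all three can agree with any positive integer multiple of $\log\log x$. Conversely, $K(x)=O(\log\log x)$ on every boolean combination of r.e.\ sets on which they agree. When $K$ grows faster than $\log\log x$ and slower than $\log x$ along such a combination, we find, to first order, the gap which must occur infinitely often.

We also show that every infinite boolean combination of r.e.\ sets has infinitely many elements with $\min(\kmin(x),\kmax(x))\leq\gamma\log x+O(1)$. The optimal constant $\gamma$ is the exponent of an on-line Erd\H{o}s--Szekeres game and satisfies $0.56<\gamma<0.98$.
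\end{abstract}

\section{Introduction}

\subsection{Comparing $K,\kmin,\kmax$ on a set of integers}

\begin{notation}
Logarithms are in base $2$ and $\ell(x)=\lfloor\log x\rfloor$. Small arguments for which an expression has no meaning are disregarded. We say that $f\leqct g$ (resp.\ $f\eqct g$) \emph{on $X$} if $f-g$ is bounded from above (resp.\ bounded) on $X$. Limits \emph{along $X$} are taken as $x\in X$ tends to $+\infty$.

A \emph{boolean set} is a finite boolean combination of r.e.\ subsets of $\N$. A \emph{d.r.e.\ set} is a difference of two r.e.\ sets, i.e.\ a $\sipi$ set.
\end{notation}

Let $K$ be plain Kolmogorov complexity. If a program may run forever and is said to describe the largest (resp.\ smallest) integer it prints, one gets the complexity $\kmax$ (resp.\ $\kmin$) of Ferbus-Zanda \& Grigorieff, 2006 \cite{FG1} (cf.\ also \cite{BFNP} for complexity with infinite computations). We set
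$$\kw=\min(\kmin,\kmax).$$

In 2008, the same authors \cite[\S8]{FG2} extended a theorem of Barzdins as follows. Let $\phi$ be recursive, monotone and unbounded. Then every infinite $\Sigma^0_1$ or $\Pi^0_1$ set has infinitely many elements such that $\kmax(x)<\phi(K(x))$. The same holds for $\kmin$, provided that the $\Pi^0_1$ set has recursively bounded growth. They also observed \cite[\S8.5]{FG2} that the set
$$I=\{x:\min(K(x),\kmin(x),\kmax(x))\geq\ell(x)-1\}$$
is infinite and can be defined by one bounded quantifier in front of a boolean combination of r.e.\ relations. On $I$, the three complexities are $\eqct\log$.

Boolean sets lie between these two situations, which raises the question of this paper:
\begin{quote}\em
On an infinite boolean set, how close to $K$, and how close to $\log$, can both $\kmin$ and $\kmax$ stay?
\end{quote}
It is essential to ask for both. Each one separately can be $\eqct\log$ on an infinite d.r.e.\ set (cf.\ Note \ref{n:oneside}).

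\subsection{A game with monotone subsequences}

After some preliminaries in \S\ref{s:prelim}, we study in \S\ref{s:game} the following game. Builder names distinct integers in a given interval. Painter colours each of them at once, red or blue, and tries to avoid long red decreasing and long blue increasing subsequences. In \S\ref{s:transfer}, strategies for Builder are turned into d.r.e.\ sets and strategies for Painter into short programs.

If Painter knew a sequence of length $N$ in advance, the theorem of Erd\H{o}s \& Szekeres, 1935 \cite{ES}, would let him keep these lengths $O(\sqrt N)$. On-line partitions into monotone subsequences were considered, from the point of view of competitive ratio, by Di Stefano et al., 2008 \cite{DKLZ}.

The closest game we know of is \emph{sign preservation}, which Qiao \& Valiant, 2021 \cite{QV}, introduced to study calibrated forecasting. The two constructions in Prop.\ref{p:builder} are adapted from their paper. Dagan et al., 2025 \cite{DDF}, allowed reuse of cells and obtained a power saving through a recursively biased strategy. Weighted forms of that game appear in Noarov, 2026 \cite{No}, and Zou, 2026 \cite{Zou}. Zou \cite[Thm.4]{Zou} also finds its value when there are few moves, and our Cor.\ref{c:painter}, Point 2, has the same shape as his estimate.

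However, sign preservation only counts the moves which have \emph{all} later moves on a prescribed side. To build programs we must control every monotone subsequence, and the upper bounds of these papers do not give this. The strategy of \S\ref{s:painter} does so, and it is the main technical step.

\subsection{A threshold theorem for boolean sets}

In \S\ref{s:barzdins} we answer the question (cf.\ Thm.\ref{t:main}). Let $X$ be an infinite boolean set.
\begin{enumerate}
\item If $K\eqct\kmin\eqct\kmax$ on $X$ then $K=O(\log\log)$ on $X$. Every positive integer multiple of $\log\log$ occurs in this way, with $X$ d.r.e.
\item If $K/\log\log\to+\infty$ and $K/\log\to0$ along $X$ then, for infinitely many $x\in X$,
$$K(x)-\kw(x)\ \geq\ (1-o(1))\,\frac{K(x)}{\log(\ell(x)/K(x))}.$$
The coefficient $1$ is optimal for every monotone recursive rate of growth of $K$ in this range.
\item $\kw\leqct\gamma\log$ on an infinite subset of $X$, where $\gamma$ is the exponent of the game. This is optimal: along some infinite d.r.e.\ set, both $\kmin$ and $\kmax$ are asymptotic to $\gamma\log$.
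\end{enumerate}
We prove $0.56<\gamma<0.98$, but we do not determine the numerical value of $\gamma$. We also prove that $\gamma$ is at least the exponent of sign preservation. A computer-assisted bound in the preprint \cite{Zou}, on which nothing else here depends, then gives $\gamma>0.709$.

\section{$Min/Max$ complexities and approximations of sets}\label{s:prelim}

\subsection{The complexities $\kmin$ and $\kmax$}

We state the invariance theorem of \cite{FG1} (cf.\ also \cite[\S6.1]{FG2}) in terms of the set of integers printed by a program $\ttp\in\{0,1\}^*$.

\begin{proposition}[\cite{FG1}]\label{p:inv}
There is a uniformly r.e.\ family $(E^{\max}_\ttp)$ of subsets of $\N$ such that the function
$$\kmax(x)=\min\{|\ttp|:x=\max E^{\max}_\ttp\}$$
has the following property. For every uniformly r.e.\ family $(E_\ttp)$ there is $c$ such that $\kmax(\max E_\ttp)\leq|\ttp|+c$ whenever $\max E_\ttp$ exists.

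The same holds with $\min$ in place of $\max$, which defines $(E^{\min}_\ttp)$ and $\kmin$.
\end{proposition}

Recall that $\kmin,\kmax\leqct K\leqct\log$ and that fewer than $2^{k+1}$ integers satisfy $K(x)\leq k$. Also, $K(x)$ is the limit of a recursive sequence $K^t(x)$ which is non increasing in $t$.

\subsection{Counting entries}

\begin{definition}\mbox{}
\point1 An \emph{approximation} of $X\subseteq\N$ is a recursive sequence $(X_t)$ of finite sets which starts with $X_0=\emptyset$ and converges pointwise to $X$. An integer \emph{enters} at stage $t+1$ if it is in $X_{t+1}\setminus X_t$.
\point2 Let $\nu:\N\to\N$ be recursive and non decreasing. The set $X$ is \emph{$\nu$-tame} if it has an approximation in which each $x$ enters at most $2^{\nu(\ell(x))}$ times.
\end{definition}

\begin{note}\label{n:tame}
D.r.e.\ sets are $0$-tame. A boolean set is $e$-tame for some constant $e$, since the status of $x$ changes only when $x$ appears in one of finitely many r.e.\ sets.

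The class $\exists^{\leq\mu}(\sipi)$ of \cite{FG2} is obtained from $\sipi$ relations by existential quantification over a fixed number of binary words of length $\leq\mu(x)$. Each tuple of words causes at most one entry. Hence, if $\mu$ is recursive, monotone and $o(\log)$, every set in this class is $\nu$-tame for some $\nu(h)=o(h)$.
\end{note}

\section{The monotone subsequence game}\label{s:game}

\subsection{The game and its exponent}

\begin{definition}\mbox{}
\point1 The game $G(N,T;a,b)$ is played on a linearly ordered set with $N$ elements and has at most $T$ moves. At each move Builder names an element not named before, and Painter colours it red or blue. Builder wins as soon as the sequence of moves has a red decreasing subsequence of length $a$ or a blue increasing subsequence of length $b$. If this never happens, Painter wins.
\point2 In the game $G^*(N,T;a,b)$, Builder may name an element several times, and each move gets its own colour. The subsequences must still be strictly monotone.
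\point3 We let $m(N,T)$ be the largest $a$ such that Builder wins (i.e.\ has a winning strategy in) $G(N,T;a,a)$. We set $m(N)=m(N,N)$ and
$$\gamma=\sup_{N\geq2}\frac{\log m(N)}{\log N}.$$
\end{definition}

These games are finite, so the winner and a winning strategy can be found recursively from the parameters. In particular, $m$ is recursive. It is non decreasing in both arguments.

\begin{proposition}\label{p:builder}\mbox{}
\point1 If $a+b\geq1$ then Builder wins $G(\binom{a+b}{a}-1,\,a+b-1;\,a,b)$.
\point2 If Builder wins $G(N,T;a,b)$ and $G(N',T';a',b')$ then he wins the game $G(NN',TT';aa',bb')$. The same holds for $G^*$.
\point3 $m(N)\leq N^\gamma$ for all $N$, and $\log m(N)/\log N$ tends to $\gamma$.
\point4 If $ab>N^{2\gamma}$ then Painter wins $G(N,N;a,b)$.
\end{proposition}

\begin{proof}
\textit{1.} There is nothing to do if $a=0$ or $b=0$. Otherwise Builder names the element which has $\binom{a+b-1}{a-1}-1$ elements below it and $\binom{a+b-1}{a}-1$ above it. If it is coloured red, he goes on below it with goal $(a-1,b)$. If it is coloured blue, he goes on above it with goal $(a,b-1)$.

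\step{2.} Cut the set into $N$ consecutive blocks of size $N'$. Builder plays the first game on the blocks. To name a block, he plays the second game inside it. He regards that move as red or blue according to the kind of subsequence with which he wins there. Concatenating these subsequences gives the result.

\step{3.} The inequality comes from the definition of $\gamma$. For the limit, Point 2 gives $m(N)\geq m(N_0)^{\lfloor\log N/\log N_0\rfloor}$ for every $N_0\geq2$.

\step{4.} If Builder wins $G(N,N;a,b)$ then, reversing the order and exchanging colours, he wins $G(N,N;b,a)$. By Point 2, $ab\leq m(N^2)\leq N^{2\gamma}$.
\end{proof}

\subsection{Removing repetitions}

An integer can be put in a d.r.e.\ set only once, which is why $G$ forbids repetitions. Allowing them would not change the exponent.

\begin{lemma}\label{l:repeat}
If Builder wins $G^*(n,n;a,a)$ then $a\leq(3n)^\gamma$.
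\end{lemma}

\begin{proof}
Take an ordered tree of height $k$ in which each inner vertex has $3n$ children. Its leaves are consecutive blocks of $2n$ integers. We define a \emph{run} at a vertex by induction on its height.
\begin{itemize}
\item At a leaf, Builder names an unused integer of that leaf.
\item At an inner vertex, he selects $n$ children which have had the fewest runs so far, and plays his strategy for $G^*(n,n;a,a)$ on them. Each move is a run at the child concerned.
\end{itemize}
As in Prop.\ref{p:builder}, a run at height $i$ produces a red decreasing or a blue increasing subsequence of length $a^i$, and this determines its colour. Builder makes one run at the root.

We check, from the root down, that at most $2n$ runs are ever started at any vertex, so that no leaf runs short of integers. If this holds for a vertex, its children have at most $2n^2$ runs in all. A child being selected has had no more runs than any of the $2n$ children left aside, hence fewer than $n$. It gets at most $n$ more before the next selection.

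Thus $a^k\leq m(2n(3n)^k)\leq(2n)^\gamma(3n)^{k\gamma}$. Let $k$ tend to $+\infty$.
\end{proof}

Sign preservation with reuse \cite{DDF} is played on a row of $n$ cells, initially empty. At each round the first player stops or points at an empty cell. The second player may erase minus signs to its left and plus signs to its right, and then writes a sign in it. Let $\mathrm{spr}(n)$ be the largest final number of signs which the first player can force within $n$ rounds.

\begin{proposition}\label{p:lower}\mbox{}
\point1 $\gamma\geq\log(10/3)/\log(25/3)>0.56$.
\point2 $\mathrm{spr}(n)\leq2\,(3n)^\gamma$ for all $n$.
\end{proposition}

\begin{proof}
\textit{1.} Builder wins $G^*(4c,16c^2;c,c)$ by naming all of $1,\dots,4c$ in each of $4c$ rounds. Indeed, let $(i,x)$ be the move which names $x$ in round $i$. Grouping moves by the value of $x+i$ gives fewer than $8c$ decreasing subsequences. Grouping them by $x-i$ gives fewer than $8c$ increasing ones. And one of the colours is used at least $8c^2$ times.

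By Prop.\ref{p:builder}, Builder wins $G(5,3;2,2)$, hence $G(5^j,3^j;2^j,2^j)$, hence
$$G^*(4c\,5^j,\ 16c^2\,3^j;\ c\,2^j,\ c\,2^j).$$
For $c=\lceil(5/3)^j\rceil$, the first two parameters are at most $64\,(25/3)^j$ and $c\,2^j\geq(10/3)^j$. Apply Lemma \ref{l:repeat} and let $j$ tend to $+\infty$.

\step{2.} View Painter as a second player who erases all he can and writes plus for blue, minus for red. The surviving pluses, in the order in which they were written, occupy increasing cells. The surviving minuses occupy decreasing cells. So Builder wins $G^*(n,n;a,a)$ with $a=\lceil\mathrm{spr}(n)/2\rceil$, and Lemma \ref{l:repeat} applies.
\end{proof}

\begin{remark}
According to \cite[Thm.2]{Zou}, $\lim_n\log\mathrm{spr}(n)/\log n>0.709$. With this result, Point 2 gives $\gamma>0.709$.
\end{remark}

\section{A strategy for Painter}\label{s:painter}

Rather than a colour, Painter first gives each move two weights, one counted along decreasing subsequences and one along increasing subsequences. He wants the product of the two weights to be large. With $T$ moves and total weight $1$, the obvious choice is $1/T$ for both. We show how to gain a factor close to $2$, and then iterate this gain.

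\subsection{Weighting nested intervals}

\begin{lemma}\label{l:nested}
Let $0<\theta_i<1$ for all $i$. Suppose finite non empty intervals $J_1,J_2,\dots$ of $\N$ are presented one at a time, and that for $j<i$ the interval $J_i$ is either included in $J_j$ or disjoint from it. One can attach to $J_i$, when it is presented, reals $0<P_i,Q_i\leq\theta_i$ such that:
\begin{enumerate}
\item[i.] If $i_1<\dots<i_l$ and there are points $x_j\in J_{i_j}$ with $x_1\geq\dots\geq x_l$ (resp.\ $x_1\leq\dots\leq x_l$), then $\sum_jP_{i_j}\leq1$ (resp.\ $\sum_jQ_{i_j}\leq1$).
\item[ii.] $\displaystyle P_iQ_i\ \geq\ \theta_i^2\ \prod_{j<i}(1-\theta_j)\prod_{j<i,\ J_j\supseteq J_i}(1-\theta_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1. The construction.}
We define functions $u_i,v_i:\N\to\,]0,1]$, which record the weight still available to a decreasing (resp.\ increasing) sequence at each point. Let $u_0=v_0=1$. If $u_{i-1},v_{i-1}$ have constant values $u,v$ on $J_i$, set $P_i=\theta_iu$, $Q_i=\theta_iv$ and
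\begin{align*}
u_i(x)&=\min(u_{i-1}(x),(1-\theta_i)u)&&\text{for }x\leq\max J_i,\\
v_i(x)&=\min(v_{i-1}(x),(1-\theta_i)v)&&\text{for }x\geq\min J_i.
\end{align*}
All other values are unchanged. By induction, $u_i$ is non decreasing in $x$ and $v_i$ is non increasing in $x$. Both are constant on every later interval, since such an interval straddles no end of $J_1,\dots,J_i$. So the construction can go on.

\step{2. Condition i.}
If $x_1\geq\dots\geq x_l$ then $u_{i_1}(x_1)\leq1-P_{i_1}$ and, for $j>1$,
$$u_{i_j}(x_j)=u_{i_j-1}(x_j)-P_{i_j}\leq u_{i_{j-1}}(x_{j-1})-P_{i_j}.$$
Since $u_{i_l}(x_l)>0$, we get $\sum_jP_{i_j}\leq1$. The other case is symmetric.

\step{3. Condition ii.}
Let $\pi_i=\prod_{j\leq i}(1-\theta_j)$. Let $\pi_i(x,y)$ be the same product restricted to the $j$'s such that $x,y\in J_j$.

\medskip\noindent\textbf{Claim.} \textit{If $x\leq y$ then $v_i(x)\,u_i(y)\geq\pi_i\,\pi_i(x,y)$.}

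\medskip\noindent\textit{Proof of Claim.}
We argue by induction, the case $i=0$ being trivial. If $x,y\in J_i$ then step $i$ multiplies both sides by $(1-\theta_i)^2$.

Otherwise $x<\min J_i$ or $y>\max J_i$. By symmetry, suppose $x<\min J_i$. Then $v_i(x)=v_{i-1}(x)$ and $\pi_i(x,y)=\pi_{i-1}(x,y)$. If $u_i(y)=u_{i-1}(y)$ we are done. If not, let $z=\max J_i$. We have $y\leq z$ and $u_i(y)=(1-\theta_i)u_{i-1}(z)$. The induction hypothesis for $(x,z)$ gives
$$v_i(x)\,u_i(y)\geq\pi_i\,\pi_{i-1}(x,z)\geq\pi_i\,\pi_{i-1}(x,y),$$
because an interval which contains $x$ and $z$ contains $y$.\hfill$\Box$ \textit{(Claim)}

\medskip\noindent
Condition ii is the Claim for $i-1$ and $x=y\in J_i$.
\end{proof}

\subsection{Weighting sequences of integers}

\begin{definition}
An \emph{$(h,T)$-weighting of level $w>0$} is a rule which applies to every sequence of at most $T$ distinct elements of a given interval of $2^h$ integers. It attaches to each term positive reals $p,q$, depending only on that term and the preceding ones, so that
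\begin{itemize}
\item $pq\geq w^2$ for each term,
\item the $p$'s have sum $\leq1$ along each decreasing subsequence,
\item the $q$'s have sum $\leq1$ along each increasing subsequence.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:weight}
Let $r\geq16$ and $d\geq1$ be integers and let $S=8r^4d$. For all $h,n\in\N$ there is an $(h,S^n)$-weighting of level
$$w(h,n)=(4r)^{-h/d}\left(\frac{2^{1-5/r}}{S}\right)^{n}.$$
\end{lemma}

\begin{proof}
\textit{1. The strategy.}
We argue by induction on $n$, for all $h$. If $n=0$, take $p=q=1$. For $n\geq1$ we group the terms into batches of size $S^{n-1}$, each one confined to an interval. Lemma \ref{l:nested} is efficient when few of these intervals are nested, so an interval is halved once it has been used often. After $d$ halvings we stop and use the fact that $h$ has dropped by $d$. Set
$$M=4r^2,\qquad L=S+\frac Sr+\frac SM=S\Bigl(1+\frac1{2r}\Bigr)^2,\qquad\omega=\frac2L\sqrt{1-\frac1r}.$$

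\step{2. Nodes and batches.}
We maintain a partition of the given interval into dyadic intervals called \emph{nodes}. (Dyadic partitions governed by counts are familiar from quantile summaries, cf.\ \cite{SBAS}.) At first there is one node, of depth $0$. A term is assigned to the node which contains it when it arrives. The terms assigned to a node are grouped, in order of arrival, into \emph{batches} of $S^{n-1}$ terms. A batch is \emph{opened} when its first term arrives.

A node of depth $<d$ and its batches are called \emph{shallow}. As soon as its $M$-th batch is complete, such a node is replaced by its two halves, whose depth is one more. A node of depth $d$ and its batches are called \emph{deep}, and such a node is never replaced. Since terms are distinct, a node with one element is never replaced either. In particular, deep nodes occur only if $h\geq d$.

There are at most $S$ complete batches. Hence there are at most $S/M$ replacements and at most $2S/M+1$ nodes ever appear. Each of the at most $S/M+1$ current nodes has at most one incomplete batch. If there is an incomplete batch, there are at most $S-1$ complete ones. So the number of batches is at most $S+S/M=L-S/r$.

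\step{3. Coefficients of batches.}
Let $J_i$ be the node of the $i$-th shallow batch to be opened. The partition only gets finer, so Lemma \ref{l:nested} applies. We use it with
$$\theta_i=\frac2{L-i+1}\leq\frac{2r}S$$
and call $P_i,Q_i$ the coefficients of the batch. The first product in condition ii telescopes:
$$\theta_i^2\prod_{j<i}(1-\theta_j)=\theta_i^2\,\frac{(L-i+1)(L-i)}{L(L-1)}\geq\frac4{L^2}(1-\theta_i).$$
At most $d$ shallow nodes include $J_i$, so the second product has at most $Md-1$ factors. Since $Md\cdot2r/S=1/r$, we get
$$P_iQ_i\geq\frac4{L^2}\Bigl(1-\frac{2r}S\Bigr)^{Md}\geq\omega^2.$$
A deep batch gets the coefficients $P=Q=\omega/(4r)$.

\step{4. Weights of terms.}
Inside each shallow batch we run an $(h,S^{n-1})$-weighting of level $w(h,n-1)$. Inside each deep batch we run, on its node, an $(h-d,S^{n-1})$-weighting of level $w(h-d,n-1)=4r\,w(h,n-1)$.

If a term receives $p,q$ in a batch with coefficients $P,Q$, its provisional weights are $Pp$ and $Qq$. In both cases their product is at least $(\omega\,w(h,n-1))^2$.

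\step{5. Sums along monotone subsequences.}
Let $Z$ be a decreasing subsequence. The sum of the $Pp$'s along $Z$ is at most the sum of the $P$'s of the batches which meet $Z$. These batches are of three kinds.

\smallskip\noindent\textit{a.} Deep batches. They contribute at most $L\omega/(4r)\leq1/(2r)$.

\smallskip\noindent\textit{b.} For each shallow node, the earliest of its batches which meets $Z$. These contribute at most
$$\Bigl(\frac{2S}M+1\Bigr)\frac{2r}S\leq\frac1r+\frac1{4r^3}.$$

\noindent\textit{c.} The other shallow batches. Suppose the $i$-th shallow batch is one of them. Then $Z$ has a term in $J_i$ which arrived before this batch was opened, and also a term in the batch. Let $x_i$ be the last term of $Z$ to arrive before the opening. It lies between these two terms, so $x_i\in J_i$. The $x_i$'s are non increasing in $i$. By condition i of Lemma \ref{l:nested}, these batches contribute at most $1$.

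\smallskip
The total is at most $\sigma=1+3/(2r)+1/(4r^3)$. The same bound holds for the $Qq$'s along an increasing subsequence.

\step{6. Conclusion.}
Divide all provisional weights by $\sigma$. This gives a weighting of level $(\omega/\sigma)\,w(h,n-1)$. For $r\geq16$ we have
$$\sqrt{1-1/r}\geq e^{-0.54/r},\qquad(1+1/(2r))^2\leq e^{1/r},\qquad\sigma\leq e^{1.51/r}.$$
Hence $\omega/\sigma\geq(2/S)\,e^{-3.05/r}\geq2^{1-5/r}/S$.
\end{proof}

\subsection{Upper bounds for the game}

\begin{theorem}\label{t:painter}
For all integers $r\geq16$, $d\geq1$ and $h,k\geq0$,
$$\log m(2^h,2^k)\ \leq\ k-\Bigl(1-\frac5r\Bigr)\frac k{\log(8r^4d)}+\frac{h\log(4r)}d+2.$$
\end{theorem}

\begin{proof}
Let $S=8r^4d$, $n=\lfloor k/\log S\rfloor$ and $w=w(h,n)$. Painter cuts the play into at most $2^{k+1}/S^n$ consecutive groups of at most $S^n$ moves and applies Lemma \ref{l:weight} to each group. He colours a move red if $p\geq w$. Otherwise $q\geq w$ and he colours it blue.

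A red decreasing or blue increasing subsequence then has at most $1/w$ terms in each group. So its length is at most $2^{k+1}(4r)^{h/d}\,2^{-(1-5/r)n}$. Finally, $n>k/\log S-1$.
\end{proof}

\begin{corollary}\label{c:painter}\mbox{}
\point1 $\gamma<0.98$.
\point2 For every $\varepsilon>0$ there is $C\geq1$ such that, for every real $\rho\geq2^C$ and all $h,k\in\N$ with $h\leq\rho k$,
$$\log m(2^h,2^k)\leq k-(1-\varepsilon)\frac k{\log\rho}+2.$$
\end{corollary}

\begin{proof}
\textit{1.} Take $r=16$, $d=2^{12}$ and let $h=k$ tend to $+\infty$. By Point 3 of Prop.\ref{p:builder},
$$\gamma\leq1-\frac{11}{16\cdot31}+\frac6{4096}<0.98.$$
\textit{2.} Fix $r\geq16$ with $5/r<\varepsilon$ and take $d=\lceil\rho(\log\rho)^2\rceil$. As $\rho$ tends to $+\infty$, we have $\log(8r^4d)\sim\log\rho$, whereas $h\log(4r)/d\leq k\log(4r)/(\log\rho)^2$.
\end{proof}

\section{From strategies to Kolmogorov complexities}\label{s:transfer}

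Translating finite games into statements about complexity is a classical method, cf.\ \cite{MMSV}. Here the translation works for both players.

\subsection{Builder's strategies and d.r.e.\ sets}

\begin{lemma}\label{l:dre}
Let $(h_i,k_i,\alpha_i,\beta_i)_{i\in\N}$ be a recursive sequence in $\N^4$, with $(h_i)$ and $(k_i)$ strictly increasing. Suppose Builder wins $G(2^{h_i},2^{k_i};2^{\alpha_i},2^{\beta_i})$ for all $i$. Then there is a d.r.e.\ set $\{x_i:i\in\N\}$ such that
$$\ell(x_i)=h_i,\quad K(x_i)\leq k_i+O(1),\quad\kmax(x_i)\geq\alpha_i,\quad\kmin(x_i)\geq\beta_i.$$
\end{lemma}

\begin{proof}
For each $i$, run a winning strategy for Builder on $[2^{h_i},2^{h_i+1}[$. After he names $x$, resume the enumeration of the families of Prop.\ref{p:inv} until one of the following holds.
\begin{itemize}
\item $x$ is the current maximum of some $E^{\max}_\ttp$ with $|\ttp|<\alpha_i$. Then colour $x$ red.
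\item Failing this, $x$ is the current minimum of some $E^{\min}_\ttp$ with $|\ttp|<\beta_i$. Then colour $x$ blue.
\end{itemize}
The moves coloured red because of a given $\ttp$ form an increasing sequence. There are $2^{\alpha_i}-1$ such $\ttp$'s, so red decreasing subsequences have length $<2^{\alpha_i}$. Likewise, blue increasing subsequences have length $<2^{\beta_i}$.

Since the strategy is winning, some move $x_i$ must wait forever for its colour. A true maximum or minimum is the current one at all late stages, so $\kmax(x_i)\geq\alpha_i$ and $\kmin(x_i)\geq\beta_i$.

The $x_i$'s are the integers which are named but never coloured, hence they form a d.r.e.\ set. Finally, write with exactly $k_i$ bits the number of moves before $x_i$ in the $i$-th play. The length of this word determines $i$, and $x_i$ can then be computed by simulating the play.
\end{proof}

\begin{note}\label{n:oneside}
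By Prop.\ref{p:builder}, Builder wins $G(2^h,2^h;2^h,1)$ and $G(2^h,2^h;1,2^h)$. So $\kmax\eqct\log$ on some infinite d.r.e.\ set, and $\kmin\eqct\log$ on another one.
\end{note}

\subsection{Painter's strategies and short programs}

\begin{lemma}\label{l:prog}
Let $z$ range over a recursive set. Suppose we are given, recursively in $z$, integers $h,k,e$ and an approximation of a set $Y_z$ by subsets of $[0,2^h[$. Suppose that at most $2^k$ integers enter, each of them at most $2^e$ times.

Then there are uniformly r.e.\ sets $R(z,a,b,i)$, $B(z,a,b,i)$ and, in each non empty $Y_z$, an element $y_z$ with the following property. Whenever Painter wins $G(2^{h+e},2^{k+e};a,b)$, at least one of these conditions holds:
\begin{align*}
\text{(red)}\qquad&y_z=\max R(z,a,b,i)\quad\text{for some }1\leq i<a,\\
\text{(blue)}\qquad&y_z=\min B(z,a,b,i)\quad\text{for some }1\leq i<b.
\end{align*}
\end{lemma}

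\begin{proof}
Follow the approximation. Whenever there is no \emph{candidate} and the current set is not empty, choose its least element as candidate. Drop the candidate when it leaves. An integer is chosen at most $2^e$ times, so there are at most $2^{k+e}$ choices. If $Y_z\neq\emptyset$, the last candidate is never dropped and belongs to $Y_z$. This is $y_z$. It does not depend on $a,b$.

When $x$ is chosen for the $(j+1)$-th time, let Builder name $2^ex+j$. These moves are distinct and less than $2^{h+e}$. Let Painter answer with the first winning strategy found by exhaustive search. (If he has none, the sets $R,B$ are left empty.)

The \emph{rank} of a red move is the greatest length of a red decreasing subsequence which ends with it. Ranks are less than $a$, and red moves of equal rank form an increasing sequence. Put in $R(z,a,b,i)$ the candidates corresponding to red moves of rank $i$. They are enumerated in non decreasing order. So, if the last move is red and has rank $i$, then $y_z=\max R(z,a,b,i)$. Blue moves are treated symmetrically.
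\end{proof}

\section{The $Min/Max$ hierarchy on boolean sets}\label{s:barzdins}

\subsection{Comparing $\kw$ and $\log$ \`a la Barzdins}

\begin{lemma}\label{l:log}
Let $X$ be $\nu$-tame. Every non empty set $X\cap[2^h,2^{h+1}[$ contains an element $y_h$ such that, letting $H=h+1+\nu(h)$,
$$\kw(y_h)\leq\gamma H+O(1),\qquad\kmin(y_h)+\kmax(y_h)\leq2\gamma H+O(\log H).$$
The implied constants do not depend on $h$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:prog} to these sets, with $z=h$. The games involved are the $G(N_h,N_h;a,b)$'s, where $N_h=2^H$.

\step{1.} Take $a=b=m(N_h)+1$. List in lexicographic order the pairs $(h,i)$ such that $1\leq i\leq m(N_h)$. This list is recursive. Since $N_{h+1}\geq2N_h$ and $\gamma>0$, the position of $(h,i)$ is at most
$$\sum_{h'\leq h}N_{h'}^\gamma=O(N_h^\gamma).$$
Use this position, written in binary, as a program for $R(h,a,b,i)$ and for $B(h,a,b,i)$. Prop.\ref{p:inv} gives the first inequality.

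\step{2.} Let $g=\lfloor2\gamma H\rfloor+1$. By Point 4 of Prop.\ref{p:builder}, Painter wins for $(a,b)=(2^\alpha,2^{g-\alpha})$ whenever $0\leq\alpha\leq g$. Condition (red) is impossible for $\alpha=0$ and (blue) is impossible for $\alpha=g$. So there is $\alpha<g$ such that (blue) holds for $\alpha$ and (red) holds for $\alpha+1$. The numbers $h,g,\alpha$ have self-delimiting codes of length $O(\log H)$. Hence
$$\kmin(y_h)\leq g-\alpha+O(\log H),\qquad\kmax(y_h)\leq\alpha+O(\log H).$$
Adding these gives the second inequality.
\end{proof}

\begin{corollary}
The set $I$ of integers incompressible for $K,\kmin,\kmax$ has no infinite $\nu$-tame subset with $\nu(h)\leq h/50+O(1)$. In particular, it has no infinite subset which is boolean, or which is in $\exists^{\leq\mu}(\sipi)$ with $\mu$ recursive, monotone and $o(\log)$.
\end{corollary}

\begin{proof}
We have $\gamma(1+1/50)<1$ by Cor.\ref{c:painter}. Use Lemma \ref{l:log} and Note \ref{n:tame}.
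\end{proof}

\subsection{Comparing $\kw$ and $K$ \`a la Barzdins}

The saving we are after may be far smaller than $\log K(x)$. So a program cannot afford to state $K(x)$ or $\ell(x)$. It will state the saving instead, and $K(x)$ will be recovered from its length.

\begin{lemma}\label{l:gap}
For every $\varepsilon>0$ and every boolean set $X$, there are constants $C,c$ such that the following holds for all integers $j\geq1$ and $k\geq Cj$. If
$$Y_{j,k}=\{x\in X:K(x)=k\ \wedge\ \ell(x)\leq k\,2^{k/j}\}$$
is not empty, then it contains some $y$ with $K(y)-\kw(y)\geq(1-\varepsilon)j-c$.
\end{lemma}

\begin{proof}
We can suppose that $\varepsilon<1$ is rational. Let $C$ be an integer given by Point 2 of Cor.\ref{c:painter} for $\varepsilon/2$. Let $(X_t)$ be an approximation of $X$ in which each integer enters at most $2^e$ times.

\step{1. The game.}
Approximate $Y_{j,k}$ by putting $X_t$ and $K^t$ in place of $X$ and $K$. For each $x$, the stages $t$ at which $K^t(x)=k$ form an interval. So each integer still enters at most $2^e$ times. Only integers with $K(x)\leq k$ can enter, and there are fewer than $2^{k+1}$ of them.

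Let $\rho=2^{k/j}$ and $h=\lfloor\rho k\rfloor+1$. We apply Lemma \ref{l:prog} with $z=(j,k)$ and $a=b=m(2^{h+e},2^{k+1+e})+1$. Since $\rho\geq2^C$ and $h+e\leq\rho(k+1+e)$, Cor.\ref{c:painter} gives $a-1\leq2^\lambda$, where
$$\lambda=k+e+3-\lfloor(1-\varepsilon/2)j\rfloor.$$

\step{2. The programs.}
For $1\leq i<a$, form a word consisting of a self-delimiting code for $j$, of length $2\log j+O(1)$, followed by $i-1$ written with exactly $\lambda$ bits. From this word one computes $j$, then $\lambda$ and $i$, then $k$ and $a$. So it can serve as a program for $R(z,a,a,i)$ and for $B(z,a,a,i)$. By Prop.\ref{p:inv},
$$\kw(y_z)\leq\lambda+2\log j+O(1)\leq k-(1-\varepsilon)j+c$$
for some $c$ independent of $j,k$. Finally, $K(y_z)=k$ since $y_z\in Y_{j,k}$.
\end{proof}

\subsection{The threshold theorem}

We now put together the bounds obtained from the two players. Where $0<K(x)<\ell(x)$, set
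$$\Lambda(x)=\frac{K(x)}{\log(\ell(x)/K(x))}.$$

\begin{theorem}[The threshold theorem]\label{t:main}
Let $X$ be an infinite boolean combination of r.e.\ sets.

\point1 If $K\eqct\kmin\eqct\kmax$ on $X$ then $K(x)=O(\log\log x)$ on $X$.

Conversely, for every integer $j\geq1$ there is an infinite d.r.e.\ set on which
$$K\eqct\kmin\eqct\kmax\eqct j\log\log.$$

\point2 Suppose $K(x)/\log\log x\to+\infty$ and $K(x)/\log x\to0$ along $X$. Then
$$\limsup_{x\in X}\ \frac{K(x)-\kw(x)}{\Lambda(x)}\ \geq\ 1.$$

Conversely, let $f:\N\to\N$ be recursive and non decreasing, with $f(h)/\log h\to+\infty$ and $f(h)/h\to0$. Then there is an infinite d.r.e.\ set along which $K(x)\sim f(\ell(x))$ and this upper limit equals $1$.

\point3 The constant $\gamma$ satisfies $0.56<\gamma<0.98$. On some infinite subset of $X$,
$$\kw(x)\leq\gamma\log x+O(1),\qquad\kmin(x)+\kmax(x)\leq2\gamma\log x+O(\log\log x).$$

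Conversely, there is an infinite d.r.e.\ set along which
$$\kmin(x)\sim\kmax(x)\sim\gamma\log x.$$
\end{theorem}

\begin{proof}
\textit{1. Point 1.}
Suppose $K/\log\log$ is unbounded on $X$. Take $C,c$ from Lemma \ref{l:gap} with $\varepsilon=1/2$. For each $j\geq1$ there are infinitely many $x\in X$ such that $\log x\leq2^{K(x)/j}$. Choose one for which $k=K(x)$ is at least $Cj$. Then $Y_{j,k}\neq\emptyset$, so $K-\kw\geq j/2-c$ at some point of $X$. Thus $K-\kw$ is unbounded on $X$.

\step{2. Converse of Point 1.}
For $s\geq1$, Point 1 of Prop.\ref{p:builder} shows that Builder wins $G(2^{2^s},2^s;2^{s-1},2^{s-1})$. By Point 2 of that proposition, for all $j\geq1$ he wins
\begin{equation}\label{e:power}
G\bigl(2^{j2^s},\ 2^{js};\ 2^{j(s-1)},\ 2^{j(s-1)}\bigr).
\end{equation}
Fix $j$ and let $s$ vary. Lemma \ref{l:dre} gives a d.r.e.\ set whose elements $x_s$ satisfy
\begin{equation}\label{e:xs}
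\ell(x_s)=j\,2^s,\qquad\kw(x_s)\geq js-j,\qquad K(x_s)\leq js+O(1).
\end{equation}
We conclude using $\kmin,\kmax\leqct K$ and $\log\log x_s=s+O(1)$.

\step{3. Point 2.}
Fix $\varepsilon>0$ and take $C,c$ from Lemma \ref{l:gap}. Let $k$ be a large value taken by $K$ on $X$. Let $x$ maximize $\Lambda$ on the finite set $\{x\in X:K(x)=k\}$, and let $j=\lfloor\Lambda(x)\rfloor$.

When $k$ tends to $+\infty$, so does $x$. By the hypotheses, so do
$$\Lambda(x)\geq\frac{K(x)}{\log\log x}\qquad\text{and}\qquad\frac kj\geq\log\frac{\ell(x)}{K(x)}.$$
The last inequality also says that $x\in Y_{j,k}$. So, for $k$ large, Lemma \ref{l:gap} gives $y\in X$ with $K(y)=k$ and $K(y)-\kw(y)\geq(1-\varepsilon)j-c$. By the choice of $x$ we have $\Lambda(y)<j+1$. Hence the upper limit is at least $1-\varepsilon$.

\step{4. Converse of Point 2.}
For $s\geq1$, let $j_s$ be the least $j\geq1$ such that $f(j2^s)\leq js$. It exists because $f(h)/h\to0$. It tends to $+\infty$ because $j_s\geq f(2^s)/s$. For large $s$, minimality gives
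$$(j_s-1)s<f((j_s-1)2^s)\leq f(j_s2^s)\leq j_ss,$$
so that $f(j_s2^s)\sim j_ss$.

Keep an infinite recursive set of $s$'s along which $j_s$ increases, and apply Lemma \ref{l:dre} to the games (\ref{e:power}) with $j=j_s$. We get (\ref{e:xs}), with a constant independent of $s$. Hence $K(x_s)\sim j_ss\sim f(\ell(x_s))$. It follows that $\log(\ell(x_s)/K(x_s))\sim s$ and $\Lambda(x_s)\sim j_s$. Since $K(x_s)-\kw(x_s)\leq j_s+O(1)$, the upper limit is at most $1$. It is at least $1$ by step 3.

\step{5. Point 3.}
The bounds on $\gamma$ are Prop.\ref{p:lower} and Cor.\ref{c:painter}. The two inequalities are Lemma \ref{l:log} with $\nu$ constant.

For the converse, apply Lemma \ref{l:dre} with $h_i=k_i=i$ and $\alpha_i=\beta_i=\lfloor\log m(2^i)\rfloor$. By Point 3 of Prop.\ref{p:builder}, both $\kmin(x_i)$ and $\kmax(x_i)$ are at least $(\gamma-o(1))\,i$. Now $x_i$ is the only element of the set in $[2^i,2^{i+1}[$. So, by Lemma \ref{l:log}, their sum is at most $2\gamma i+O(\log i)$.
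\end{proof}

In \cite[\S3.3]{FG2}, a set $Z$ is called $(\mathcal C,\mathcal D)$-dense if, for every infinite $X\in\mathcal C$, the set $X\cap Z$ has an infinite subset in $\mathcal D$. The density is constructive if a code for this subset can be computed from a code for $X$. In these terms, $\gamma$ is a density threshold.

\begin{corollary}
The set $\{x:\kw(x)<\delta\log x\}$ is constructively $(\sipi,\sipi)$-dense if $\delta>\gamma$. It is not $(\sipi,\sipi)$-dense if $\delta<\gamma$.
\end{corollary}

\begin{proof}
The second assertion follows from the converse in Point 3. For the first, let $X$ be d.r.e.\ with code $n$. A candidate which has been dropped never comes back. So the $y_h$'s of Lemma \ref{l:log} are the integers which are chosen and never dropped, and they form a d.r.e.\ set uniformly in $n$.

Prefixing the programs with $0^n1$ gives $\kw(y_h)\leq\gamma h+n+c$ for an absolute constant $c$. Fix a rational $0<\eta<\delta-\gamma$ and keep the $y_h$'s with $\eta h>n+c$.
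\end{proof}

\begin{remark}\mbox{}
\point1 By Point 1, a boolean set on which the three complexities agree up to a constant has at most $(\log x)^{O(1)}$ elements below $x$. On every denser boolean set, $K-\kw$ is unbounded.
\point2 The game involves no oracle and the proofs in \S\ref{s:transfer} and \S\ref{s:barzdins} relativize. So Thm.\ref{t:main} holds for boolean combinations of $\Sigma^0_n$ sets and the complexities with oracle $\emptyset^{(n-1)}$, the converses being witnessed by differences of $\Sigma^0_n$ sets. The constant $\gamma$ is the same at every level of the $Min/Max$ hierarchy.
\end{remark}

\end{document}
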